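# Two-sided time domain a posteriori error bounds for reduced single-input single-output systems, and their optimality among filter-based bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A reduced order model can safely replace a large-scale system only if the error of each simulation can be certified. For balancing-related methods, Liljegren-Sailer gave a finite-time $L^2$ bound that treats a Fourier approximation of the input explicitly and charges the remainder with the a priori constant $\alpha$. It can overestimate the error by an arbitrarily large factor. For asymptotically stable single-input single-output models, we replace the remainder term by two-sided bounds computed by a linear filter with $q$ states.

For zero initial conditions, our first bound overestimates by at most a factor $\kappa_q$, for all inputs and horizons. This factor solves a rational Chebyshev problem. It is finite exactly when $q$ is at least the number of zeros of the error system in the closed right half-plane, including infinity. For every system, no bound using only the terminal state and the quadratic integrals of a $q$-state filter achieves a smaller factor on long horizons.

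Our second bound needs no condition on zeros. For balanced truncation or singular perturbation approximation of order $n$, zero initial conditions and $q\ge 2n$, it determines the error norm up to $\alpha\|u\|/(2(q-2n+1))$. Nonzero initial conditions add a Gramian term to both bounds.

## 1 Introduction

Our starting point is a full order model (FOM) with scalar input and output,
$$\dot{\mathbf x}=\mathbf A\mathbf x+\mathbf bu,\qquad y=\mathbf c\mathbf x+du,\qquad \mathbf x(0)=\mathbf x_0\in\mathbb R^N,\tag{1}$$
and a reduced order model (ROM)
$$\dot{\mathbf x}_r=\mathbf A_r\mathbf x_r+\mathbf b_ru,\qquad y_r=\mathbf c_r\mathbf x_r+d_ru,\qquad \mathbf x_r(0)=\mathbf x_{r0}\in\mathbb R^n.\tag{2}$$
Their transfer functions are $G$ and $G_r$. The error $E=y-y_r$ is the output of the error system, which has state matrix $\breve{\mathbf A}=\operatorname{diag}(\mathbf A,\mathbf A_r)$, output vector $\breve{\mathbf c}=[\mathbf c,-\mathbf c_r]$, initial state $\breve{\mathbf x}_0=[\mathbf x_0^T,\mathbf x_{r0}^T]^T$ and transfer function $\breve G=G-G_r$.

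We write $\|\cdot\|_T$ for the norm of $L^2(0,T)$, and $\Delta v$ for the zero-state response of a transfer function $\Delta$ to an input $v$. We want to enclose $\|E\|_T$ without simulating (1). The following setting covers Balanced Truncation (BT) and Singular Perturbation Approximation (SPA).

**Assumption 1.** The matrices $\mathbf A$ and $\mathbf A_r$ are Hurwitz, $\breve G\not\equiv0$, and a constant $\alpha$ with $\|\breve Gv\|_T\le\alpha\|v\|_T$ for all $v$ is known.

To compare bounds of equal online cost, we specify what they may know about the input.

**Definition 2.** A *bound of order $q$* on $[0,T]$ consists of a filter $\dot{\mathbf z}=\mathbf F\mathbf z+\mathbf gu$, $\mathbf z(0)=0\in\mathbb R^q$, and an arbitrary function $\eta$ of the data
$$\mathbf z(T),\qquad \int_0^T\begin{bmatrix}\mathbf z\\u\end{bmatrix}\begin{bmatrix}\mathbf z\\u\end{bmatrix}^Tdt,\tag{3}$$
such that $\|\breve Gu\|_T\le\eta$ for all $u\in L^2(0,T)$. The filter and the function may depend on $T$, the FOM and the ROM.

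The closest earlier result is the a posteriori bound of Liljegren-Sailer [9]. Other rigorous bounds use residuals [7] or a second, larger ROM [12]. These bounds do not by themselves guarantee an *effectivity*, that is, a limit on the ratio of bound to error.

We construct two bounds of order $q$. For zero initial conditions, the first has a guaranteed effectivity whenever any bound of order $q$ can have one uniformly in $T$, and its guarantee is then the best possible for the given system. The second exists for every $q\ge n$. For $q\geq 2n$, its absolute overestimation has the best possible constant in terms of the neglected Hankel singular values, over the class in Assumption 1. Either bound sharpens the theorem of [9], also for nonzero initial conditions.

Several ideas are borrowed. Retaining right half-plane zeros is familiar from relative-error reduction [6], and magnitudes are fitted by convex optimization in [13]. Section 4 uses a convex relaxation of rational approximation of the kind studied in [14,15]. The rate $1/q$ is known from Pekarskii's approximation theorem [11], without the exact constant. The shift argument in Section 6 follows the S-procedure of [10]. To our knowledge, the identification of the optimal effectivity and the exact constant are new.

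Section 2 recalls earlier bounds, and Sections 3–4 construct the two filters. The main result is proven in Section 5 and its optimality in Section 6. Section 7 quantifies the effectivity for symmetric systems.

## 2 Earlier bounds for balancing-related reduction

We call a transfer function *stable* if it is real rational and proper, with all poles in the open left half-plane. Its supremum norm on the imaginary axis is $\|\cdot\|_\infty$. For stable $\Delta$, causality and Plancherel's theorem give
$$\|\Delta v\|_T\le\|\Delta\|_\infty\|v\|_T.\tag{4}$$

### 2.1 A priori and hierarchical bounds

Let $\sigma_1\ge\sigma_2\ge\dots$ be the Hankel singular values (HSVs) of the FOM, and put $\tau_k=\sum_{j>k}\sigma_j$. The function $G$ has a minimal balanced realization, for which
$$\mathbf A\Sigma+\Sigma\mathbf A^T=-\mathbf b\mathbf b^T,\qquad \mathbf A^T\Sigma+\Sigma\mathbf A=-\mathbf c^T\mathbf c.\tag{5}$$
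Here $\Sigma$ is the diagonal matrix of the nonzero HSVs. If $\sigma_n>\sigma_{n+1}$, then BT and SPA preserve stability and admit $\alpha=2\tau_n$, see [1].

A second model $G_m$ of order $m$ gives the hierarchical estimate $\|(G_m-G_r)u\|_T$, which uses $n+m$ states. By (4), it differs from $\|\breve Gu\|_T$ by at most $\|G-G_m\|_\infty\|u\|_T$. The guaranteed constant is $2\tau_m$ for BT and $\tau_m$ for Glover's approximation [4].

### 2.2 The Fourier-based bound

For a trigonometric polynomial $w$, let $\mathcal F(w)$ be the steady-state output of the error system. Let $\breve{\mathbf x}_c$ be $\breve{\mathbf x}_0$ minus the initial value of the steady state. By linearity,
$$E=\mathcal F(w)+\breve{\mathbf c}e^{t\breve{\mathbf A}}\breve{\mathbf x}_c+\breve G(u-w).\tag{6}$$
With the observability Gramian $\breve{\mathbf Q}$ of the error system, the sum of the first two terms has norm at most
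$$\rho(w)=\|\mathcal F(w)\|_T+\big(\breve{\mathbf x}_c^T\breve{\mathbf Q}\breve{\mathbf x}_c\big)^{1/2},$$
see [8,9]. For the Fourier sum $w^K$ of $u$ of order $K$, the main theorem of [9] states
$$\|E\|_T\le\gamma_K:=\rho(w^K)+\alpha\|u-w^K\|_T.\tag{7}$$

For zero initial conditions, this is a bound of order $2K+1$, because the Fourier coefficients are terminal states of an integrator and $K$ oscillators. For BT, its effectivity is unbounded for every $K$. Indeed, $u=\cos(2\pi\ell t/T)$ with $\ell>K$ gives $\gamma_K=\alpha\sqrt{T/2}$, whereas $\|E\|_T\to0$ as $\ell\to\infty$ since $\breve G$ is strictly proper.

## 3 A filter with relative accuracy

Let $P$ be the monic polynomial whose roots are the zeros of $\breve G$ in $\operatorname{Re}s\ge0$, with multiplicity, and put $M=\breve G/P$. The relative degree $\nu$ of $M$ is the number of zeros of $\breve G$ in the closed right half-plane, including infinity.

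Define $f$ by $f(\omega^2)=|M(i\omega)|^2$. It is continuous and positive on $[0,\infty)$, and $x^\nu f(x)$ has a positive limit at infinity. Let $\kappa_q$ be the infimum of all $\kappa\ge1$ for which there are real polynomials $a\ne0$ and $b$ of degree at most $q$ with
$$0\le fa\le b\le\kappa^2fa\qquad\text{on }[0,\infty).\tag{8}$$
We set $\kappa_q=\infty$ if there is no such $\kappa$.

**Lemma 3.** *We have $\kappa_q<\infty$ if and only if $q\ge\nu$. In that case there is a stable $H$ of order at most $q$ such that $\breve G/H$ and $H/\breve G$ are stable and*
$$\|\breve G/H\|_\infty\le1,\qquad \|H/\breve G\|_\infty\le\kappa_q .$$

*Proof.* Condition (8) forces $b\neq0$ and $\deg b=\deg a-\nu$, so $q\ge\nu$ is necessary. If $q\ge\nu$, then $a=(1+x)^\nu$ and a suitable constant $b$ are feasible for large $\kappa$.

Along a minimizing sequence, normalize the coefficient vector of $a$. Then $b$ stays bounded on $[0,1]$, so a subsequence converges and the infimum is attained.

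Write the optimal $b/a$ in lowest terms. Since $f\le b/a\le\kappa_q^2f$, we may take $a$ and $b$ positive on $[0,\infty)$. Spectral factorization gives real Hurwitz polynomials with $|h_a(i\omega)|^2=a(\omega^2)$ and $|h_b(i\omega)|^2=b(\omega^2)$. Put $H=Ph_b/h_a$. The quotient $H/\breve G=h_b/(h_aM)$ has relative degree zero, and all its zeros and poles lie in the open left half-plane. Its modulus on the imaginary axis lies in $[1,\kappa_q]$. ∎

## 4 A filter with absolute accuracy

The number $\nu$ can be as large as $N+n$, so we also construct a filter that is independent of it. Let $q\ge n$, $m=q-n$, and
$$\varepsilon_q=\min_{0\le k\le m}\frac{\tau_k}{m-k+1}.\tag{9}$$
Only the norm of the error is sought. We may therefore pass the error through an energy-preserving system before approximating it.

For a matrix $\mathbf X$, let $\tau_k(\mathbf X)$ be the sum of all but its $k$ largest singular values. This is its distance, in the trace norm $\|\cdot\|_1$, from the matrices of rank at most $k$.

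**Lemma 4.** *Let $\mathbf J_0$ be real symmetric and $\mathbf J=\mathbf J_0+\mathbf v\mathbf v^T$ with $\mathbf v$ real. Then $\tau_k\big(G(i\mathbf J)-G(i\mathbf J_0)\big)\le2\tau_k$ for all $k\ge0$.*

*Proof.* Use the realization (5). After an orthogonal transformation, $\mathbf J_0=\operatorname{diag}(\omega_l)$. Put $\Phi_l=(i\omega_l\mathbf I-\mathbf A)^{-1}$. We have
$$G(i\mathbf J)=d\mathbf I+(\mathbf I\otimes\mathbf c)(i\mathbf J\otimes\mathbf I-\mathbf I\otimes\mathbf A)^{-1}(\mathbf I\otimes\mathbf b).$$
The Woodbury formula therefore gives
$$G(i\mathbf J_0)-G(i\mathbf J)=\mathbf L\mathbf X^{-1}\mathbf R,\qquad \mathbf X=-i\mathbf I+\sum_lv_l^2\Phi_l,$$
where $\mathbf L$ has rows $v_l\mathbf c\Phi_l$ and $\mathbf R$ has columns $v_l\Phi_l\mathbf b$. The matrix $\mathbf X$ is invertible because the Kronecker matrices for $\mathbf J$ and $\mathbf J_0$ are. If $k$ is at least the size of $\mathbf X$, the claim follows from the rank.

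By (5), $\Phi_l\mathbf b\mathbf b^T\Phi_l^*=\Phi_l\Sigma+\Sigma\Phi_l^*$ and $\Phi_l^*\mathbf c^T\mathbf c\Phi_l=\Sigma\Phi_l+\Phi_l^*\Sigma$. For $\mathbf Y=\mathbf X+\delta\mathbf I$ with $\delta>0$, summation yields
$$\mathbf Y\Sigma+\Sigma\mathbf Y^*=\mathbf R\mathbf R^*+2\delta\Sigma,\qquad \Sigma\mathbf Y+\mathbf Y^*\Sigma=\mathbf L^*\mathbf L+2\delta\Sigma .$$
Since $\Sigma$ is diagonal, the same equations hold for the blocks $\mathbf Y_2,\mathbf L_2,\mathbf R_2,\Sigma_2$ belonging to state indices above $k$. Hence $-\mathbf Y$ and $-\mathbf Y_2$ are Hurwitz. Moreover, the squared Frobenius norms of $\mathbf L_2e^{-t\mathbf Y_2}$ and $e^{-t\mathbf Y_2}\mathbf R_2$ each have integral over $(0,\infty)$ at most $\operatorname{tr}\Sigma_2=\tau_k$.

As in the classical $L^1$ estimate for impulse responses (cf. [5]), the Cauchy–Schwarz inequality gives
$$\|\mathbf L_2\mathbf Y_2^{-1}\mathbf R_2\|_1=\Big\|2\int_0^\infty\mathbf L_2e^{-t\mathbf Y_2}\,e^{-t\mathbf Y_2}\mathbf R_2\,dt\Big\|_1\le2\tau_k .$$
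The matrix $\mathbf Y^{-1}-\operatorname{diag}(0,\mathbf Y_2^{-1})$ annihilates all columns of $\mathbf Y$ after the first $k$, so its rank is at most $k$. Thus $\tau_k(\mathbf L\mathbf Y^{-1}\mathbf R)\le2\tau_k$. Let $\delta\to0$. ∎

**Lemma 5.** *For distinct real $\omega_1,\dots,\omega_L$ and weights $\mu_l>0$, there are complex polynomials $r\ne0$ and $p$ of degree at most $m$ with*
$$\sum_l\mu_l|(rG-p)(i\omega_l)|^2\le\varepsilon_q^2\sum_l\mu_l|r(i\omega_l)|^2 .$$

*Proof.* If $L\le m+1$, take $r=1$ and let $p$ interpolate $G$.

Otherwise, use the real orthonormal polynomials in $\omega$ as a basis of $L^2(\mu)$. Multiplication by $\omega$ becomes a real symmetric tridiagonal matrix $\mathbf J$ with positive off-diagonal entries. Multiplication by $G(i\omega)$ becomes $G(i\mathbf J)$. Partition all matrices after index $m+1$. The lower left block $\mathbf B$ of $G(i\mathbf J)$ maps $r$ to the residual $rG-p$ for the best $p$.

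Following Cuppen [3], put $\mathbf v=\sqrt{J_{m+1,m+2}}\,(\mathbf e_{m+1}+\mathbf e_{m+2})$. Then $\mathbf J_0=\mathbf J-\mathbf v\mathbf v^T$ is block diagonal. So $\mathbf D=G(i\mathbf J)-G(i\mathbf J_0)$ is complex symmetric with lower left block $\mathbf B$.

Fix $k\le m$. Truncating the Takagi factorization of $\mathbf D$ and using Lemma 4 gives $\mathbf D=\mathbf D'+\mathbf D''$, where $\operatorname{rank}\mathbf D'\le k$, $\mathbf D''$ is complex symmetric, and $\|\mathbf D''\|_1\le2\tau_k$. Split $\mathbf B=\mathbf B'+\mathbf B''$ accordingly. With $\mathbf S=\operatorname{diag}(\mathbf I,-\mathbf I)$, symmetry implies
$$2\|\mathbf B''\|_1=\tfrac12\|\mathbf D''-\mathbf S\mathbf D''\mathbf S\|_1\le2\tau_k .$$
The kernel of $\mathbf B'$ has dimension at least $m-k+1$, and the restriction of $\mathbf B$ to it has trace norm at most $\tau_k$. Hence some unit vector $r$ satisfies $|\mathbf Br|\le\tau_k/(m-k+1)$. ∎

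**Lemma 6.** *There are stable column-valued transfer functions $\mathbf U$ and $\mathbf V$, with a common Hurwitz denominator of degree at most $m$, such that $|\mathbf U(i\omega)|=1$ for all $\omega$ and $\|\mathbf UG-\mathbf V\|_\infty\le\varepsilon_q$.*

*Proof.* Let $\xi\in\mathbb C^{2m+2}$ collect the coefficients of $r$ and $p$. Write $|rG-p|^2-\varepsilon_q^2|r|^2$, evaluated at $i\omega$, as a Hermitian form $\xi^*\mathbf M(\omega)\xi$. Let $\mathcal W$ be the compact convex set of positive semidefinite matrices of trace one.

By Lemma 5, for every finitely supported probability measure $\mu$, some $\mathbf W\in\mathcal W$ satisfies $\sum_l\mu_l\operatorname{tr}(\mathbf M(\omega_l)\mathbf W)\le0$. The minimax theorem then yields, for each finite set of frequencies, a single $\mathbf W\in\mathcal W$ with
$$\operatorname{tr}(\mathbf M(\omega)\mathbf W)\le0\tag{10}$$
on that set. By compactness, some $\mathbf W\in\mathcal W$ satisfies (10) for all real $\omega$. Since $\mathbf M(-\omega)=\overline{\mathbf M(\omega)}$, so does its real part.

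Decompose this real part into real rank-one terms $\xi\xi^T$. We obtain real polynomial vectors $\mathbf r,\mathbf p$ of degree at most $m$, not both zero, with $|\mathbf rG-\mathbf p|\le\varepsilon_q|\mathbf r|$ on the imaginary axis. In particular, $|\mathbf p|\le(\|G\|_\infty+\varepsilon_q)|\mathbf r|$ there. Thus $\mathbf r\ne0$, $\deg\mathbf p\le\deg\mathbf r$, and the imaginary zeros of $\mathbf r$ can be divided out of both vectors. After this division, $|\mathbf r(i\omega)|=|h(i\omega)|$ for a real Hurwitz polynomial $h$. Take $\mathbf U=\mathbf r/h$ and $\mathbf V=\mathbf p/h$. ∎

The second filter is $\mathbf H=\mathbf V-\mathbf UG_r$. It has one input and a common denominator of degree at most $m+n=q$. It therefore has a realization with at most $q$ states $\mathbf z$, a Hurwitz state matrix $\mathbf F$ and an output matrix $\mathbf C$.

We must also account for the energy stored in $\mathbf U$ at time $T$. Let $\mathcal O$ be the finite-dimensional space of tails $(\mathbf Uv)|_{(0,\infty)}$, where $v\in L^2(\mathbb R)$ vanishes for $t>0$. Let $\Pi$ be the $L^2$-orthogonal projector onto $\mathcal O$, and define the symmetric matrix $\mathbf Z$ by $\xi^T\mathbf Z\xi=\|\Pi(\mathbf Ce^{t\mathbf F}\xi)\|^2$. For the filter driven by $v$ from the zero state, set
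$$\beta(v)=\big(\|\mathbf Hv\|_T^2+\mathbf z(T)^T\mathbf Z\,\mathbf z(T)\big)^{1/2}.\tag{11}$$

## 5 Two-sided a posteriori error bound

Each filter encloses the norm of the last term in (6).

**Theorem 7 (Two-sided a posteriori error bound).** *Let Assumption 1 hold, and let $T>0$ and $v\in L^2(0,T)$.*

*(a) If $q\ge\nu$, the filter $H$ of Lemma 3 satisfies*
$$\kappa_q^{-1}\|Hv\|_T\le\|\breve Gv\|_T\le\|Hv\|_T .$$

*(b) If $q\ge n$, then*
$$\beta(v)-\varepsilon_q\|v\|_T\le\|\breve Gv\|_T\le\beta(v)+\varepsilon_q\|v\|_T .$$
*If moreover $q\ge2n$ and $\alpha=2\tau_n$, as for BT and SPA, then*
$$\varepsilon_q\le\frac{\alpha}{2(q-2n+1)}.$$

*(c) Let $\eta_-(v)$ be the lower bound from (a) or (b). Let $\eta_+(v)$ be the minimum of the corresponding upper bound and $\alpha\|v\|_T$. For every $u\in L^2(0,T)$, all initial conditions, and $w=0$ or $w=w^K$,*
$$\eta_-(u-w)-\rho(w)\le\|E\|_T\le\eta_+(u-w)+\rho(w).$$
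*For $w=w^K$, the right-hand side is at most $\gamma_K$. For $w=0$, we have $\rho(0)^2=\breve{\mathbf x}_0^T\breve{\mathbf Q}\breve{\mathbf x}_0$.*

*Proof.* (a) Apply (4) to $\breve Gv=(\breve G/H)Hv$ and to $Hv=(H/\breve G)\breve Gv$.

(b) For vector-valued $\mathbf y\in L^2(0,\infty)$, define the seminorm
$$\mathcal N(\mathbf y)=\big(\|\mathbf y\|_T^2+\|\Pi\,\mathbf y(T+\cdot)\|^2\big)^{1/2}\le\|\mathbf y\|_{L^2(0,\infty)} .$$
Extend $v$ by zero. Then $\mathcal N(\mathbf Hv)=\beta(v)$.

Split $\breve Gv=e_1+e_2$ into its parts before and after $T$. The tail of $\mathbf Ue_1$ after $T$ lies in $\mathcal O$, and $\mathbf U$ is an isometry on $L^2(\mathbb R)$. Hence $\mathcal N(\mathbf Ue_1)=\|\breve Gv\|_T$. The function $\mathbf Ue_2$ vanishes before $T$ and is orthogonal to $\mathbf Uv'$ for every $v'$ supported in $(-\infty,T]$. Hence $\mathcal N(\mathbf Ue_2)=0$, and so $\mathcal N(\mathbf U\breve Gv)=\|\breve Gv\|_T$.

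Since $\mathbf U\breve G-\mathbf H=\mathbf UG-\mathbf V$, Lemma 6 gives
$$\big|\|\breve Gv\|_T-\beta(v)\big|\le\mathcal N\big((\mathbf UG-\mathbf V)v\big)\le\varepsilon_q\|v\|_T .$$
The estimate of $\varepsilon_q$ is the choice $k=n$ in (9).

(c) Apply the triangle inequality to (6). ∎

The upper bounds in (a) and (b) are of order $q$ in the sense of Definition 2. The choice $k=m$ in (9) gives $\varepsilon_q\le\tau_m$. So the guarantee in (b) is never worse than the hierarchical guarantees of Section 2.1 with the same number of states. If the neglected HSVs are nearly equal and $N$ is much larger than $m$, it improves on $2\tau_m$ by a factor of about $2(m-n+1)$ or more.

Both filters are independent of $u$ and $T$ and can be computed offline. Part (a) requires the zeros of $\breve G$ and a bisection in $\kappa$ over (8), which is linear in $(a,b)$. Part (b) requires a solution of the convex problem (10). Both problems have one constraint set per frequency and cost more than the offline phase of [9]. Online, evaluating $\eta_\pm$ takes one simulation with at most $q$ states.

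## 6 Optimality

We show that every accurate bound of order $q$, however nonlinear in the data (3), implies a polynomial inequality on the frequency axis.

**Lemma 8.** *Let $\kappa\ge1$ and $\delta\ge0$. Suppose that for arbitrarily large $T$ there is a bound of order $q$ with $\eta^2\le\kappa^2\|\breve Gu\|_T^2+\delta^2\|u\|_T^2$ for all $u$. Then there are real polynomials $\chi\ne0$ and $b$ of degree at most $q$ such that, for all real $\omega$,*
$$|\breve G(i\omega)\chi(i\omega)|^2\le b(\omega^2)\le\big(\kappa^2|\breve G(i\omega)|^2+\delta^2\big)|\chi(i\omega)|^2 .\tag{12}$$
*If $\delta=0$, we can choose $b$ so that $P(s)P(-s)$ divides $b(-s^2)$.*

*Proof. Step 1: inputs with equal data.* For each admissible $T$, let $\chi_T=c_T\det(s\mathbf I-\mathbf F)$, with $c_T$ chosen so that the coefficient vector has unit length. Along a sequence $T\to\infty$, we have $\chi_T\to\chi\ne0$.

Let $D=d/dt$. For a pair $\Phi=(\phi,\psi)$ of real functions in $C_c^\infty(\mathbb R)$, and for $I=\mathbb R$ or $I=\mathbb R_-=(-\infty,0)$, put
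$$\mu_I(\Phi)=\big(\|\phi^{(j)}\|_I^2-\|\psi^{(j)}\|_I^2\big)_{j=0}^q,$$
$$J_I(\Phi)=\|\breve G\chi(D)\phi\|_I^2-\kappa^2\|\breve G\chi(D)\psi\|_I^2-\delta^2\|\chi(D)\psi\|_I^2 ,$$
where $\|\cdot\|_I$ is the norm of $L^2(I)$. Call $\Phi$ *matched* if $\phi=\psi$ near $0$ and $\mu_{\mathbb R_-}(\Phi)=0$.

For large $T$, the input $u=\chi_T(D)\phi(\cdot-T)$ produces the filter state $\mathbf z=c_T\operatorname{adj}(D\mathbf I-\mathbf F)\mathbf g\,\phi(\cdot-T)$. Integration by parts expresses each $\int_{-\infty}^0\phi^{(j)}\phi^{(l)}$, $j,l\le q$, through the derivatives of $\phi$ at $0$ and the norms $\|\phi^{(j)}\|_{\mathbb R_-}$, $j\le q$. The two components of a matched pair therefore give the same data (3), and hence the same $\eta$.

Use the validity of the bound for $\phi$ and its assumed accuracy for $\psi$, and pass to the limit in $T$. This gives
$$J_{\mathbb R_-}(\Phi)\le0\qquad\text{for every matched }\Phi.\tag{13}$$

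*Step 2: a superlinear function.* Let $\Psi_\theta=\Psi(\cdot+\theta)$ be a second pair shifted to the left. For large $\theta$ the supports of $\Phi$ and $\Psi_\theta$ are disjoint, and translates of an $L^2$ function tend weakly to zero. Therefore, for large $\theta$ and as $\theta\to\infty$ respectively,
$$\mu_I(\Phi+\Psi_\theta)=\mu_I(\Phi)+\mu_{\mathbb R}(\Psi),\qquad J_I(\Phi+\Psi_\theta)\to J_I(\Phi)+J_{\mathbb R}(\Psi).\tag{14}$$

By (14), scaling and interchange of components, the range of $\mu_{\mathbb R}$ is a subspace. It is all of $\mathbb R^{q+1}$: a vector $(b_j)$ orthogonal to it satisfies $\int\sum_jb_j\omega^{2j}|\hat\phi|^2d\omega=0$ for all $\phi$, and so vanishes. Define
$$V(\mathbf y)=\sup\{J_{\mathbb R}(\Psi):\mu_{\mathbb R}(\Psi)=\mathbf y\}>-\infty .$$
This function is positively homogeneous, and superadditive by (14). If the components of $\Phi$ agree near $0$, then (13) and (14) imply
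$$J_{\mathbb R_-}(\Phi)+V\big(-\mu_{\mathbb R_-}(\Phi)\big)\le0.\tag{15}$$
Taking $\Phi=0$ shows $V(0)=0$. Consequently $V(\mathbf y)+V(-\mathbf y)\le0$, and $V$ is finite.

*Step 3: right half-plane zeros.* If $\delta>0$, put $Y=\{0\}$.

If $\delta=0$, let $P_+$ be the factor of $P$ with roots in $\operatorname{Re}s>0$. Choose a real solution $e$ of $P_+(D)e=0$ whose minimal annihilating polynomial is $P_+$, with $e=0$ if $P_+=1$. Let $Y$ be the subspace of all vectors
$$\mathbf y(\zeta)=\Big(4\int e^{(j)}\zeta^{(j)}dt\Big)_{j=0}^q,\qquad\zeta\in C_c^\infty(\mathbb R_-).$$
All derivatives of $e$ decay exponentially at $-\infty$. Given $\zeta$ and $\lambda>0$, we can thus cut $e$ off in the remote past and after time $0$ to get $e_\lambda\in C_c^\infty(\mathbb R)$ that equals $e$ near the support of $\zeta$ and satisfies
$$\|\breve G\chi(D)e_\lambda\|_{\mathbb R_-}\le\|\breve G/P_+\|_\infty\,\|(\chi P_+)(D)e_\lambda\|_{\mathbb R_-}\le\lambda^{-2}.$$
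The components of $\Phi=(\lambda e_\lambda+\zeta/\lambda,\ \lambda e_\lambda-\zeta/\lambda)$ agree near $0$. Moreover, $\mu_{\mathbb R_-}(\Phi)=\mathbf y(\zeta)$, and $J_{\mathbb R_-}(\Phi)\to0$ as $\lambda\to\infty$. By (15), $V\le0$ on $Y$.

*Step 4: separation.* Apply the Hahn–Banach theorem to the sublinear function $-V$. It gives a linear functional $\sum_jb_jy_j$ that dominates $V$ and vanishes on $Y$. Put $b(x)=\sum_jb_jx^j$.

Testing with the pairs $(\phi,0)$ and $(0,\phi)$ gives both inequalities of (12), integrated against $|\hat\phi|^2$. All terms are even and continuous, and $|\hat\phi|^2$ can be concentrated near any $\pm\omega$. Hence (12) holds pointwise.

Now let $\delta=0$. Vanishing on $Y$ means $\int(b(-D^2)e)\,\zeta\,dt=0$ for all $\zeta$. So $P_+(s)$ divides the even polynomial $b(-s^2)$, and then $P_+(-s)$ does too. At an imaginary zero of $\breve G$ of multiplicity $l$, (12) forces $b(-s^2)$ to vanish to order at least $2l$. This proves the divisibility. ∎

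**Theorem 9 (Optimality).**

*(a) Let the FOM and ROM satisfy Assumption 1, and let $q\ge0$. If for arbitrarily large $T$ some bound of order $q$ satisfies $\eta\le\kappa\|\breve Gu\|_T$ for all $u$, then $q\ge\nu$ and $\kappa\ge\kappa_q$.*

*(b) For all $n\ge1$ and $q\ge2n$, there are a FOM and a ROM of order $n$, satisfying Assumption 1 with $\alpha=2\tau_n$, with the following property. If for arbitrarily large $T$ some bound of order $q$ satisfies $\eta\le\|\breve Gu\|_T+2\varepsilon\|u\|_T$ for all $u$, then $\varepsilon\ge\alpha/(2(q-2n+1))$.*

*Proof.* (a) Apply Lemma 8 with $\delta=0$ and divide (12) by $|P(i\omega)|^2$. The result is (8) with $a(\omega^2)=|\chi(i\omega)|^2$.

(b) Let $\Theta(s)=\prod_{j=1}^{q+1}(s-j)/(s+j)$. Let $-G_r$ consist of $n$ of the partial fractions of $\Theta-1$, and let $G$ consist of the other $N=q+1-n$. Then $\breve G=\Theta-1$. The Hankel operator of $G$ differs by rank $n$ from that of $\Theta$, which has norm at most one. Hence $\sigma_j\le1$ for $j>n$, and $\tau_n\le q-2n+1$.

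Suppose $\varepsilon<1$, and choose $\delta>0$ and $c$ with $4\varepsilon^2<\delta^2<c<4$. By Young's inequality, the hypothesis of Lemma 8 holds for some $\kappa$. The phase of $\Theta(i\omega)$ decreases from $(q+1)\pi$ to $0$ on $[0,\infty]$. So there are frequencies $0<\omega_0<\dots<\omega_{q+1}$ at which, alternately,
$$|\breve G|^2>c\qquad\text{and}\qquad\kappa^2|\breve G|^2+\delta^2<c.\tag{16}$$
After a small perturbation, $\chi(i\omega_l)\ne0$ for all $l$. By (12), the polynomial $b(\omega^2)-c|\chi(i\omega)|^2$ then changes sign at least $q+1$ times for $\omega>0$. This is impossible, since its degree in $\omega^2$ is at most $q$. Thus $\varepsilon\ge1$.

Applied to the bound of Theorem 7(b), this gives $1\le\varepsilon_q\le\tau_n/(q-2n+1)\le1$. Therefore $2\tau_n=2(q-2n+1)\ge2=\|\breve G\|_\infty$. So $\alpha=2\tau_n$ is admissible, and $\alpha/(2(q-2n+1))=1$. ∎

**Remark 10.** The ROM in (b) is not constructed by BT. For BT alone, we obtain the slightly weaker statement that the constant cannot be lowered below $\alpha/(2(q+1))$.

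To see this, connect in parallel a balanced realization of $\Theta-1$, whose HSVs all equal one, and $(\lambda\mathbf A_1,\sqrt\lambda\,\mathbf b_1,\sqrt\lambda\,\mathbf c_1)$. Here $(\mathbf A_1,\mathbf b_1,\mathbf c_1)$ is balanced of order $n$ with all HSVs above one. As $\lambda\to0$, the diagonal blocks of both Gramians stay fixed, and the off-diagonal blocks are $O(\sqrt\lambda)$. Hence $\alpha\to2(q+1)$, the BT projector tends to the projector onto the second subsystem, and the ROM matrices tend to zero. So $\breve G(i\omega)\to\Theta(i\omega)-1$ for $\omega\ne0$. For any $\varepsilon<1$, the strict inequalities (16) persist for small $\lambda$ and give the same contradiction.

## 7 Effectivity for symmetric systems

For systems such as discretized diffusion equations with collocated input and output, $\kappa_q$ can be estimated without reference to $N$.

**Proposition 11.** *Let Assumption 1 hold with $\mathbf A=\mathbf A^T$ and $\mathbf c=\mathbf b^T$. Let the spectrum of $-\mathbf A$ lie in $[\lambda_-,\lambda_+]$, where $0<\lambda_-<\lambda_+$. If*
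$$\vartheta:=2\sqrt2\,\exp\Big(-\frac{\pi^2k}{2\ln(4\lambda_+/\lambda_-)}\Big)<1,$$
*then $\kappa_{2n+1+k}\le(1+\vartheta)/(1-\vartheta)$.*

*Proof.* Let $h_r=\det(s\mathbf I-\mathbf A_r)$. The finite poles of $h_r\breve G$ are simple and real. Denote them by $-\lambda_1>-\lambda_2>\cdots$. Its residues are positive multiples of $h_r(-\lambda_j)$, so they change sign at most $n$ times.

Whenever the residues with indices $j$ and $j+1$ have equal sign, $h_r\breve G$ has a zero $-\theta_j$ with $\lambda_j<\theta_j<\lambda_{j+1}$. Over these indices, form
$$S(s)=\prod_j\frac{s+\theta_j}{s+\lambda_j}=1+\sum_j\frac{w_j}{s+\lambda_j}.$$
Interlacing gives $w_j>0$. The function $R=\breve G/S$ has a Hurwitz denominator of degree at most $2n+1$, and $P$ divides its numerator.

By Zolotarev's theorem, in the explicit form of [2, Section 3], there are $t_1,\dots,t_k>0$ such that $B(s)=\prod_l(s-t_l)/(s+t_l)$ satisfies $|B|\le\vartheta/\sqrt2$ on $[\lambda_-,\lambda_+]$. Put
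$$S_k(s)=1+\sum_jw_j\frac{1-B(\lambda_j)B(s)}{s+\lambda_j}.$$
Since $B(s)B(-s)=1$, this function has denominator $\prod_l(s+t_l)$. For $s=i\omega$ we have $|B|=1$, and all summands of $S$ lie in one quadrant. Therefore
$$|S-S_k|\le\frac{\vartheta}{\sqrt2}\sum_j\frac{w_j}{|i\omega+\lambda_j|}\le\vartheta|S| .$$
Write $(1-\vartheta)^{-2}|RS_k/P|^2=b(\omega^2)/a(\omega^2)$ with $a>0$ on $[0,\infty)$ and degrees at most $2n+1+k$. Then (8) holds with $\kappa=(1+\vartheta)/(1-\vartheta)$. ∎

For such a FOM, any stable ROM and zero initial conditions, effectivity $1+\epsilon$ is thus guaranteed for all inputs and horizons with $2n+O\big(\ln(4\lambda_+/\lambda_-)\ln(1/\epsilon)\big)$ states, where $0<\epsilon\le1/2$.

## Conclusion

We replaced the worst-case remainder in the bound of [9] by two-sided estimates obtained from a linear filter. For zero initial conditions and long horizons, the first attains the smallest effectivity available to any bound of the same order, system by system. The second attains the best worst-case constant for the absolute overestimation when $q\ge2n$.

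The results assume exact arithmetic, and we have not tested the offline computations numerically. Optimality in the presence of initial conditions, and the optimal effectivity for several inputs and outputs, are not settled here.
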